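# UNIFORM PERSONALIZATION: TWO WIDTH-FREE THRESHOLDS FOR PARAMETERIZED HYPERCOMPLEX LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In FedPHM, every client combines $n$ shared bases through $n^3$ private parameters, and two clients can differ by a full-rank matrix. We ask how many of these parameters a population can use if its clients are to differ by about the same amount in every input direction. We measure uniformity by the relative variance $D$ of the squared singular values of client differences, and parameter use by the effective dimension $p$ of the population. For square layers with arbitrary bases and arbitrary width, the optimal trade-off has two thresholds. The least value of $D$ is $1/p$ for integers $p\le n$, and it stays at $\Theta(1/n)$ for $n\le p\le n^2$. It is bounded away from zero once $p$ exceeds $n^2$ by a fixed factor, and it tends to $1/2$ as $p/n^2\to\infty$. For balanced populations we obtain the asymptotically exact law $(1-n/\sqrt p)/2$. The first threshold is a robust Hurwitz–Radon theorem in which the Kronecker structure replaces the matrix size.

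## 1 INTRODUCTION

A personalized layer must turn a few private parameters into differences between clients. Low-rank adapters confine each difference to a small subspace (Hu et al., 2022). FedPHM (Anonymous, 2026) instead gives client $k$ the Parameterized Hypercomplex Multiplication (PHM) weight $\sum_{a=1}^n A_{k,a}\otimes S_a$ of Zhang et al. (2021). The bases $S_a$ are shared, and the $n\times n$ interactions $A_{k,a}$ are private. Its authors show that the difference of two such weights can have full rank.

That statement concerns one pair of clients, and it survives when almost every singular value is negligible. This suggests a quantitative question: how many private parameters can a whole population use while its differences remain well conditioned and comparable in size?

For unstructured matrices, sufficient width removes every obstruction. There are linear spaces of any prescribed dimension in which every matrix is a multiple of an orthogonal matrix (Radon, 1922; Hurwitz, 1923). One might therefore expect large, well-chosen bases to do the same for PHM. We show that no choice of bases does.

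Our contributions are the following.

1. Every population in a square PHM layer of order $n$ has dispersion at least $1/(32n)$, whatever the width. Parameter counting gives only $1/n^3$.
2. Dispersion rises to a constant when the effective dimension passes $n^2$.
3. Explicit finite populations match these bounds. Scalar interactions are optimal up to dimension $n$, and diagonal interactions are optimal within a constant factor up to dimension $n^2$.

## 2 Related Work

The Hurwitz–Radon theorem concerns real $r\times r$ matrices with

$$S_a^\top S_b+S_b^\top S_a=2\delta_{ab}I. \tag{1}$$

If $r=2^{4u+v}(2w+1)$ with $0\le v\le3$, the largest such family has $\rho(r)=8u+2^v$ members. Dimension bounds for approximately anticommuting matrices were proved by Slofstra (2011), Ostrev and Vidick (2016), Regev and Vidick (2019), and Pellegrino and Raposo (2026). These bounds constrain the matrix size, so they become vacuous as the bases grow. Our first bound involves only the block size and the number of bases.

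The crossing term in the fourth moment of a random matrix was studied by Tropp (2018). Bandeira et al. (2023) control it through the covariance of the entries. For a balanced isotropic $p$-dimensional family of $d\times d$ matrices, their estimate has order $d/p$. Our second bound uses their covariance idea block by block, and removes $d$ by complex interpolation.

We also use standard tools from quantum information: Lindblad semigroups (Lindblad, 1976), their entropy production (Spohn, 1978), and its expression through logarithmic means (Carlen and Maas, 2017). Entropy already appears in the dimension bound of Ostrev and Vidick. Our additional steps are an initial state whose entropy deficit is independent of the width, and a test built from the linear relations that shared bases impose.

## 3 Dispersion of Client Differences

### 3.1 Populations and Effective Dimension

Let $d=nr$ and $S_1,\dots,S_g\in\mathbb R^{r\times r}$. Define

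$$\mathcal V_S=\Big\{\sum_{a=1}^g A_a\otimes S_a: A_a\in\mathbb R^{n\times n}\Big\}.$$

FedPHM has $g=n$. A *population* is a probability law on $\mathcal V_S$ with finite fourth moments that is not a point mass. The uniform law on $K$ distinct clients is an example.

Draw $W,W'$ independently, and let $s$ be a uniformly chosen singular value of $W-W'$. Let $C$ be the covariance of the entries of $W$. The *dispersion* and *effective dimension* are

$$D=\frac{\operatorname{Var}(s^2)}{(\mathbb E s^2)^2},\qquad p=\frac{(\operatorname{Tr}C)^2}{\operatorname{Tr}C^2}\le gn^2. \tag{2}$$

The variance pools client pairs and directions. Thus small $D$ means that most pairs differ by nearly the same amount in most directions. Rank-$k$ private adapters have $\Pr(s\ne0)\le 2k/d$, so Cauchy–Schwarz gives $D\ge d/(2k)-1$.

### 3.2 Reduction to Anticommutators

Write $\operatorname{tr}$ for the normalized trace, $\langle U,V\rangle=\operatorname{tr}U^*V$, and $\|U\|^2=\langle U,U\rangle$. Write $\{U,V\}=UV+VU$. Both quantities in (2) are invariant under translation and scaling, so assume $\mathbb EW=0$ and $\mathbb E\|W\|^2=1$.

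Scaled principal components give $Z_1,\dots,Z_N\in\mathcal V_S$ with $\mathbb E[W\otimes W]=\sum_i Z_i\otimes Z_i$. Put

$$X_i=\begin{pmatrix}0&Z_i\\Z_i^\top&0\end{pmatrix},\qquad \Sigma=\sum_iX_i^2,\qquad \sigma=\|\Sigma-I\|,$$

$$\alpha=\frac14\sum_{i,j}\|\{X_i,X_j\}\|^2,\qquad q=\sum_{i,j}\operatorname{tr}\big[(Z_j^\top Z_i)^2\big]=\mathbb E\operatorname{tr}\big[(W'^\top W)^2\big].$$

Then $\operatorname{tr}\Sigma=1$ and $1/p=\sum_{i,j}\langle Z_i,Z_j\rangle^2$. Call the population *balanced* if $\sigma=0$, that is, if $\mathbb EWW^\top=\mathbb EW^\top W=I$.

**Lemma 1.** *We have $\alpha\ge1/p$ and*

$$D\ \ge\ \sigma^2+\alpha\ =\ \tfrac12(1+3\sigma^2+q). \tag{3}$$

*Equality holds in (3) if $W$ is almost surely orthogonal.*

*Proof.* Form $Y,Y'$ from $W,W'$ as $X_i$ is formed from $Z_i$. Then $\mathbb Es^2=2$ and

$$4D=\mathbb E\|(Y-Y')^2-2I\|^2=\mathbb E\|Y^2+Y'^2-2I\|^2+4\alpha.$$

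The cross terms vanish because each is linear in $Y$ or in $Y'$. By Jensen's inequality, the first term on the right is at least $4\sigma^2$. Both vanish when $W$ is orthogonal. Expanding the anticommutators gives $2\alpha=\operatorname{tr}\Sigma^2+q=1+\sigma^2+q$. Finally, $\|\{X_i,X_j\}\|\ge|\operatorname{tr}\{X_i,X_j\}|=2|\langle Z_i,Z_j\rangle|$. □

The resulting bound $D\ge1/p$ is a form of the inequality of Welch (1974).

## 4 Why Wider Bases Do Not Help

Both theorems below hold for every $r$ and every choice of bases. Their proofs are in Appendix A.

### 4.1 The Threshold at $n$

Let $\Lambda(x,y)=\int_0^1x^uy^{1-u}\,du$ be the logarithmic mean. Thus $\Lambda(1,1)=1$, and $\Lambda(1,g)=(g-1)/\ln g$ for $g>1$.

**Theorem 1** (Width-free Hurwitz–Radon bound)**.** *Every population on $\mathcal V_S$ satisfies*

$$\frac1D\le\max\big\{32g,\ 12\,\Lambda(1,g)\ln(2n^2)\big\}. \tag{4}$$

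*In particular, $D\ge 1/(32n)$ when $g=n$.*

Shared bases force linear relations among the $X_i$, with $n\times n$ matrix coefficients. If the $X_i$ nearly anticommute, these relations survive for a long time under the diffusion that the $X_i$ generate. While they survive, the diffusion produces entropy. Only $\ln(2n^2)$ units of entropy are available.

**Corollary 1.** *Let $g=n$.*

*(a) A subspace of $\mathcal V_S$ consisting of multiples of orthogonal matrices has dimension at most $32n$.*

*(b) Suppose that $K\ge2$ clients satisfy $\big|\,|(W_k-W_l)x|^2-1\big|\le\delta$ for all $k\ne l$ and all unit vectors $x$, where $\delta<1$. Then $1/K+\delta^2\ge1/(32n+1)$.*

*Proof.* For (a), take the uniform law on an orthonormal basis of the subspace and its negatives. If the dimension is $m$, then $s^2=2-2\langle W,W'\rangle$ has variance $4/m$, so $D=1/m$. For (b), the uniform law on the clients satisfies $D/(1+D)=\min_c\mathbb E(cs^2-1)^2\le1/K+\delta^2$. □

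### 4.2 The Threshold at $n^2$

**Theorem 2** (Loss of uniformity)**.** *Let $\varepsilon=\sqrt{ng/p}$, and suppose $\varepsilon<1$. Every population on $\mathcal V_S$ satisfies*

$$D\ge\max\Big\{\frac{(1-\varepsilon)^3}{16},\ \frac12-3\varepsilon\Big\}. \tag{5}$$

*Every balanced population satisfies $D\ge(1-\varepsilon)/2$.*

Hence a sequence of FedPHM populations with vanishing dispersion has $p\le(1+o(1))n^2$. It uses at most about a $1/n$ fraction of the private parameters.

## 5 Matching Constructions

### 5.1 Scalar, Diagonal, and Full Interactions

Choose $r$ with $\rho(r)\ge g$, and bases satisfying (1). Let $S$ be uniform on $\{\pm S_1,\dots,\pm S_g\}$, with independent copies $S^{(1)},S^{(2)},\dots$. Since $(S_a^\top S_b)^2=-I$ for $a\neq b$,

$$\mathbb E\operatorname{tr}\big[(S^{(1)\top}S^{(2)})^2\big]=2/g-1.$$

Let $O$ be an independent uniform signed permutation matrix of size $n$. Its entries are uncorrelated with variance $1/n$, so $\mathbb E\operatorname{tr}O^2=1/n$.

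The populations in Table 1 are centered and orthogonal. Lemma 1 therefore gives $D=(1+q)/2$. Each covariance is a multiple of a projection, whose rank is $p$.

Table 1: Three finite balanced populations.

| Interactions | Weight $W$ | $p$ | $D$ |
|---|---|---|---|
| Scalar | $I_n\otimes S$ | $g$ | $1/g$ |
| Diagonal | $\operatorname{diag}(S^{(1)},\dots,S^{(n)})$ | $ng$ | $1/g$ |
| Full | $O\otimes S$ | $n^2g$ | $\frac12+\frac1{2n}(\frac2g-1)$ |

Multiplying the interactions by $\tau$ and the bases by $1/\tau$ makes each population feasible for FedPHM's spectral constraint of radius $\tau$.

**Theorem 3.** *Let $g=n\ge2$ and $n^2\le p_0\le n^3$. For suitable bases, some finite balanced population has $p\ge p_0$ and*

$$D\le\tfrac12\big(1-n/\sqrt{p_0}\big)+2n^{-1/3}.$$

*Proof.* Put $\varepsilon=n/\sqrt{p_0}$ and $\gamma=n^{-1/3}$. If $\varepsilon\le3\gamma$, use the full population, which has $p=n^3$ and $D\le1/2$.

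Otherwise $\gamma<1/3$. Let $g_2=\lceil n^{2/3}\rceil$ and $g_1=n-g_2\ge(1-2\gamma)n$. Choose a rational $w$ between $\varepsilon-3\gamma$ and $(1-2\gamma)(\varepsilon-\gamma)$. Choose $r=r_1+r_2$ with $r_1/r=w$ and $\rho(r_i)\ge g_i$.

On $\mathbb R^n\otimes\mathbb R^{r_1}$ use the diagonal population with $g_1$ bases. On $\mathbb R^n\otimes\mathbb R^{r_2}$ use an independent full population with $g_2$ bases. Their direct sum is centered and orthogonal, and satisfies

$$\frac{n^2}{p}=\frac{w^2n}{g_1}+\frac{(1-w)^2}{g_2}\le(\varepsilon-\gamma)^2+\gamma^2\le\varepsilon^2,$$

$$D\le\frac w{g_1}+\frac{1-w}2\le3\gamma^3+\frac{1-\varepsilon+3\gamma}2\le\frac{1-\varepsilon}2+2\gamma.\qquad\square$$

### 5.2 The Optimal Trade-off

For $g=n\ge2$, let $D^\star(p)$ be the infimum of $D$ over all widths, bases, and populations of effective dimension at least $p$. Table 2 combines the preceding results.

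Table 2: The least dispersion of a square FedPHM layer.

| Effective dimension | Least dispersion |
|---|---|
| Integer $p\le n$ | $D^\star=1/p$ |
| $n\le p\le n^2$ | $1/(32n)\le D^\star\le1/n$ |
| $n^2<p\le n^3$ | $(1-n/\sqrt p)^3/16\le D^\star\le1/2$ |
| $p/n^2\to\infty$ | $D^\star\to1/2$ |
| $n^2\le p\le n^3$, balanced populations only | $\frac12(1-n/\sqrt p)+O(n^{-1/3})$ |

The constructions use width exponential in $n$, although $r=8$ suffices for Table 1 when $n=8$. Exponential width is necessary for $D=O(1/n)$: apply (4) with block size $d$ and the single $1\times1$ basis.

Squareness is necessary in Theorem 1. Take the rectangular bases $S_a=e_a^\top\otimes I$, and take each $A_a$ in the span of a family (1) of $\rho(n)$ matrices. Then $WW^\top=(\sum_aA_aA_a^\top)\otimes I$ is scalar on a space of dimension $n\rho(n)$. This gives $D=1/(n\rho(n))$, and $\rho$ is unbounded.

## 6 Conclusion

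A square FedPHM layer has $n^3$ private parameters. At most $\Theta(n)$ of them can act as exactly uniform directions, and about $n^2$ can be used with vanishing dispersion. Neither limit can be raised by enlarging or redesigning the shared bases. These results concern representable populations and do not describe which ones training finds. We have not determined the best constant in Theorem 1, the exact curve for unbalanced populations above $n^2$, or the trade-off for rectangular layers.

## AI use statement

An AI system produced this manuscript, including its proofs. No claim relies on numerical experiments.

## A Proofs

For Hermitian $L_i$, the map $\frac12\sum_i[L_i,[L_i,\cdot\,]]$ is positive semidefinite in the trace inner product. The semigroup generated by its negative is unital, trace preserving, and completely positive (Lindblad, 1976).

### A.1 Entropy Production

**Lemma 2.** *Let $L_i$ be Hermitian operators and $\omega_0$ a density matrix on a finite-dimensional Hilbert space. Put $\omega_t=\exp(-\frac t2\sum_i[L_i,[L_i,\cdot\,]])\,\omega_0$ and $H(t)=-\operatorname{Tr}\omega_t\ln\omega_t$. Fix $t>0$. If operators $T_i$ satisfy $\sum_i\operatorname{Tr}\omega_tT_i^*T_i\le x$ and $\sum_i\operatorname{Tr}\omega_tT_iT_i^*\le y$, then*

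$$\Big|\sum_i\operatorname{Tr}\omega_t[L_i,T_i]\Big|^2\le2\Lambda(x,y)H'(t). \tag{6}$$

*Proof.* Suppose $\omega_tv=0$. The nonnegative function $u\mapsto\langle v,\omega_uv\rangle$ has zero derivative at $t$. That derivative is $\sum_i\langle L_iv,\omega_tL_iv\rangle$, so $\ker\omega_t$ is invariant under every $L_i$. The projection onto any invariant subspace commutes with the $L_i$, and so has constant expectation along the flow. Hence, for every $t>0$, the support of $\omega_t$ is the smallest invariant subspace containing the support of $\omega_0$. In particular, $H$ is differentiable for $t>0$.

Use an eigenbasis of this support, with eigenvalues $\pi_k>0$. Direct expansion gives

$$2H'(t)=\sum_{i,k,l}|(L_i)_{kl}|^2\frac{(\pi_k-\pi_l)^2}{\Lambda(\pi_k,\pi_l)},\qquad \operatorname{Tr}\omega_t[L_i,T_i]=\sum_{k,l}(\pi_k-\pi_l)(L_i)_{kl}(T_i)_{lk}.$$

By Cauchy–Schwarz, the left side of (6) is at most $2H'(t)\sum_{i,k,l}\Lambda(\pi_k,\pi_l)|(T_i)_{lk}|^2$. Hölder's inequality gives $\sum_{i,k,l}\pi_k^u\pi_l^{1-u}|(T_i)_{lk}|^2\le x^uy^{1-u}$. Integrate over $u\in[0,1]$. □

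### A.2 Relations Imposed by Shared Bases

Consider the commuting subalgebras of $M_{2d}(\mathbb C)$

$$\mathcal B=\{(B_1\otimes I_r)\oplus(B_2\otimes I_r)\},\qquad \mathcal B'=\{(I_n\otimes U_1)\oplus(I_n\otimes U_2)\}.$$

Write $Z_i=\sum_aA_{ai}\otimes S_a$. The block matrices $[A_{ai}^\top]_{a,i}$ and $[A_{ai}]_{a,i}$ have size $gn\times Nn$. Let $\Pi^{(1)}$ and $\Pi^{(2)}$ be the orthogonal projections onto their respective row spaces. Each has rank at most $gn$. Define

$$\Pi_{ji}=(\Pi^{(1)}_{ji}\otimes I_r)\oplus(\Pi^{(2)}_{ji}\otimes I_r)\in\mathcal B.$$

Then $\Pi=[\Pi_{ji}]$ is an orthogonal projection, and

$$\sum_jX_j\Pi_{ji}=X_i,\qquad \sum_{i,j}\|\Pi_{ji}\|^2=\frac{\operatorname{rank}\Pi^{(1)}+\operatorname{rank}\Pi^{(2)}}{2n}\le g. \tag{7}$$

For rows of matrices, set $\langle\xi,\eta\rangle=\sum_j\langle\xi_j,\eta_j\rangle$. The map $\xi\mapsto\xi\Pi$ is an orthogonal projection for this inner product.

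Let $P_t=\exp(-\frac t2\sum_i[X_i,[X_i,\cdot\,]])$ act on $M_{2d}(\mathbb C)$. For fixed $t$, take a Kraus representation $P_t(Y)=\sum_\nu V_\nu^*YV_\nu$, where $\sum_\nu V_\nu^*V_\nu=\sum_\nu V_\nu V_\nu^*=I$. The rows $\xi_\nu=(X_jV_\nu)_j$ satisfy $\sum_\nu\|\xi_\nu\|^2=1$.

**Lemma 3.** *For all $t\ge0$,*

$$b(t):=\sum_{i,j}\operatorname{tr}\big(P_t(X_iX_j)\Pi_{ji}\big)\ge e^{-4\alpha t}.$$

*Proof.* Expansion gives $b(t)=\sum_\nu\|\xi_\nu\Pi\|^2$. Let $\Gamma=I_d\oplus(-I_d)$ and $\eta_\nu=(\Gamma V_\nu\Gamma X_j)_j$. Then $\sum_\nu\|\eta_\nu\|^2=1$, and $\eta_\nu\Pi=\eta_\nu$ by (7). Therefore

$$\sqrt{b(t)}\ge\Big|\sum_\nu\langle\xi_\nu,\eta_\nu\rangle\Big|=\sum_j\langle X_j\Gamma,P_t(X_j\Gamma)\rangle.$$

Since $\Gamma$ anticommutes with each $X_i$, we have $[X_i,X_j\Gamma]=\{X_i,X_j\}\Gamma$. By the spectral theorem, the last sum is thus the Laplace transform of a probability measure with mean $\frac12\sum_{i,j}\|\{X_i,X_j\}\|^2=2\alpha$. Jensen's inequality bounds it below by $e^{-2\alpha t}$. □

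### A.3 Proof of Theorem 1

We may assume $D\le1/(32g)$, since otherwise (4) holds.

**The state.** On the Hilbert space $M_{2d}(\mathbb C)$, let $L_Y$ and $R_Y$ denote left and right multiplication by $Y$. Apply Lemma 2 with $L_i=L_{X_i}$. Take $\omega_0$ to be the projection onto the subspace $\mathcal B'$, divided by its dimension $2r^2$. Then

$$H(t)-H(0)\le\ln(4d^2)-\ln(2r^2)=\ln(2n^2). \tag{8}$$

The space $\mathcal B'$ has an orthonormal basis of unitaries $(I_n\otimes V)\oplus(\pm I_n\otimes V)$, where $V$ ranges over the $r^2$ clock-and-shift matrices. Each such unitary $U$ satisfies $\operatorname{tr}(U^*YUB)=\operatorname{tr}(YB)$ for $B\in\mathcal B$. Also $[L_i,L_YR_B]=L_{[X_i,Y]}R_B$. Hence

$$\operatorname{Tr}(\omega_tL_YR_B)=\operatorname{tr}(P_t(Y)B)\qquad(B\in\mathcal B). \tag{9}$$

**The test.** Let $h=\max(\Sigma,I)^{-1}$, defined by functional calculus, so that $h\Sigma h\preceq I$. Define

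$$T_iU=\sum_jX_jh\,U\,\Pi_{ji},\qquad\text{so that}\qquad T_i^*U=\sum_jhX_j\,U\,\Pi_{ij}.$$

Since $\Pi$ is a projection, $\sum_i\|T_iU\|^2\le\sum_j\|X_jhU\|^2\le\|U\|^2$. Thus we may take $x=1$.

The block row $(hX_j)_j$ is a contraction, so $\sum_i\|T_i^*U\|^2\le\sum_{i,j}\|U\Pi_{ij}\|^2$. By (9) with $Y=I$, the expectation of this quadratic form in $\omega_t$ is $\sum_{i,j}\|\Pi_{ij}\|^2$. By (7), we may take $y=g$.

**The commutator.** Put $k=I-h$. By (9),

$$\sum_i\operatorname{Tr}\omega_t[L_i,T_i]=\sum_{i,j}\operatorname{tr}\big(P_t([X_i,X_jh])\Pi_{ji}\big),$$

where

$$[X_i,X_jh]=2X_iX_j-\{X_i,X_j\}+X_jkX_i-X_iX_jk.$$

We estimate the four contributions in order.

- The first equals $2b(t)$.
- The second has modulus at most $2\sqrt{\alpha g}$. This follows from Cauchy–Schwarz, (7), and contractivity of $P_t$.
- The third has modulus at most $\sigma\sqrt g$ in the same way, because $\sum_{i,j}\|X_jkX_i\|^2=\|k\Sigma\|^2=\|(\Sigma-I)_+\|^2\le\sigma^2$.
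- The fourth equals $-\sum_\nu\langle\xi_\nu,\xi_\nu'\Pi\rangle$, where $\xi'_\nu=(X_jkV_\nu)_j$. Its modulus is at most $\sigma$, because $\sum_\nu\|\xi'_\nu\|^2=\operatorname{tr}(k\Sigma k)\le\sigma^2$.

By (3), the last three bounds sum to at most $2\sqrt g(\sqrt\alpha+\sigma)\le2\sqrt{2gD}\le1/2$. Lemmas 2 and 3, with $\alpha\le D$, give

$$H'(t)\ge\frac{2}{\Lambda(1,g)}\Big(e^{-4Dt}-\frac14\Big)_+^2.$$

**Integration.** Substitute $u=e^{-4Dt}$ and use (8):

$$\ln(2n^2)\ge\frac1{2D\Lambda(1,g)}\int_{1/4}^1\frac{(u-1/4)^2}{u}\,du.$$

The integral equals $3/32+(\ln4)/16>1/6$. This proves (4).

For $g=n\ge2$, we have $\Lambda(1,n)\ln(2n^2)=(n-1)(2+\ln2/\ln n)\le5n/2$. This is immediate for $n\ge4$, and holds by direct evaluation for $n=2,3$. For $g=n=1$ the product is $\ln2$. In all cases the maximum in (4) is $32n$. □

### A.4 A Width-Free Bound on the Crossing Term

Let $\mathcal E:M_n\otimes M_r\to M_r$ be the normalized partial trace. We identify $M_r$ with $I_n\otimes M_r$.

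**Lemma 4.** *For arbitrary $Z_1,\dots,Z_N\in\mathcal V_S$, put $\Omega_R=\mathcal E(\sum_{i,j}Z_i^\top Z_jZ_j^\top Z_i)$. Then*

$$\Big|\sum_{i,j}\operatorname{tr}\big[(Z_j^\top Z_i)^2\big]\Big|^2\le ng\,\|\Omega_R\|_{\rm op}\sum_{i,j}\langle Z_i,Z_j\rangle^2.$$

*Proof.* Replace the $S_a$ by an orthonormal basis of their span, and write $Z_i=\sum_aA_{ai}\otimes S_a$. For $\eta>0$, let $\Xi=\eta I+\sum_aS_a^\top S_a$, so that $\operatorname{tr}\Xi\le g+\eta$. The function

$$F(z)=\sum_{i,j}\operatorname{tr}\big[(Z_j^\top Z_i\,\Xi^z)^2\big]$$

is entire and bounded on vertical strips.

On $\operatorname{Re}z=1/2$, the inequality $|\operatorname{tr}T^2|\le\|T\|^2$ gives

$$|F(z)|\le\operatorname{tr}(\Xi\Omega_R)\le(g+\eta)\|\Omega_R\|_{\rm op}. \tag{10}$$

On $\operatorname{Re}z=-1/2$, put $G_a=S_a\Xi^z$ and $\widehat G_a=S_a\Xi^{\bar z}$. Then $\sum_aG_a^*G_a\preceq I$ and $\sum_a\widehat G_a^*\widehat G_a\preceq I$. For scalar matrices $M,M'$, define

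$$\beta(M,M')=\sum_{a,b,c,e}M_{ac}M'_{be}\operatorname{tr}\big(S_a\widehat G_b^*G_cS_e^\top\big).$$

Let $Q_c=\sum_aM_{ac}S_a$, and let $\|\cdot\|_F$ be the unnormalized Frobenius norm. Apply Cauchy–Schwarz, Bessel's inequality in the index $e$, and the two contraction bounds:

$$|\beta(M,M')|^2\le\|M'\|_F^2\sum_b\Big\|\sum_cQ_c\widehat G_b^*G_c\Big\|^2\le\|M'\|_F^2\sum_{b,c}\|Q_c\widehat G_b^*\|^2\le\|M'\|_F^2\|M\|_F^2.$$

For block indices $k,l,k',l'\le n$, put $M^{kl,k'l'}_{ac}=\sum_i(A_{ai})_{kl}(A_{ci})_{k'l'}$. Expansion in blocks gives

$$F(z)=\frac1n\sum_{k,l,k',l'}\beta\big(M^{kl,k'l'},M^{k'l,kl'}\big).$$

One more application of Cauchy–Schwarz yields

$$|F(z)|\le\frac1n\sum_{k,l,k',l'}\|M^{kl,k'l'}\|_F^2=n\sum_{i,j}\langle Z_i,Z_j\rangle^2. \tag{11}$$

By Hadamard's three-lines theorem, $|F(0)|^2$ is at most the product of the bounds (10) and (11). Let $\eta\to0$. □

### A.5 Proof of Theorem 2

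**Concentration of $\Omega$.** Define $\Omega_L$ as $\Omega_R$, with $Z_i^\top$ in place of $Z_i$, and put $\Omega=\Omega_L\oplus\Omega_R$. This is the average of the conjugates of $\sum_iX_i\Sigma X_i$ by the unitaries of $\mathcal B$. Hence $\operatorname{tr}\Omega=1+\sigma^2$. Moreover,

$$\operatorname{tr}\Omega^{1/2}\ge\operatorname{tr}\Big(\sum_iX_i\Sigma X_i\Big)^{1/2}\ge\sum_i\operatorname{tr}\big(\Sigma^{-1/2}X_i\Sigma^{1/2}X_i\big)\ge\operatorname{tr}\Sigma=1.$$

Here the inverse is taken on the support of $\Sigma$, outside which every $X_i$ vanishes. The first inequality is concavity. The second is trace-norm duality between the block column $(\Sigma^{1/2}X_i)_i$ and the contraction $(X_i\Sigma^{-1/2})_i$. For the third, diagonalize $\Sigma$, pair the entries $(k,l)$ and $(l,k)$, and use $u+1/u\ge2$. It follows that

$$\|\Omega^{1/2}-I\|^2\le\sigma^2. \tag{12}$$

**Truncation.** Fix $\lambda>1$. Let $P$ be the spectral projection of $\Omega_R$ onto $[0,\lambda^2]$, and let $P^\perp=I-P$. The matrices $Z_iP$ have shared bases $S_aP$. Their Gram matrix is dominated by that of the $Z_i$, so its squared Frobenius norm is at most $1/p$. Their matrix $\Omega_R$ is at most $P\Omega_RP\preceq\lambda^2I$. Lemma 4 gives

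$$\Big|\sum_{i,j}\operatorname{tr}\big[(PZ_j^\top Z_iP)^2\big]\Big|\le\lambda\varepsilon.$$

For any matrix $T$, expansion in blocks relative to $P$ shows that

$$\big|\operatorname{tr}T^2-\operatorname{tr}[(PTP)^2]\big|\le\|TP^\perp\|^2+\|P^\perp T\|^2.$$

Sum over $T=Z_j^\top Z_i$, a family closed under transposition. This gives $|q|\le\lambda\varepsilon+2\operatorname{tr}(P^\perp\Omega_R)$.

The transposed population has the same $q$ and $p$, so the analogous bound holds with $\Omega_L$. Average the two bounds. Since $u^2\le\big(\frac\lambda{\lambda-1}\big)^2(u-1)^2$ for $u>\lambda$, (12) gives

$$|q|\le\lambda\varepsilon+2\Big(\frac\lambda{\lambda-1}\Big)^2\sigma^2.$$

By (3),

$$2D\ge1-\lambda\varepsilon+\Big[3-2\Big(\frac\lambda{\lambda-1}\Big)^2\Big]\sigma^2. \tag{13}$$

**Choice of $\lambda$.** If $\sigma=0$, let $\lambda\downarrow1$ to obtain $D\ge(1-\varepsilon)/2$. In general, $\lambda=6$ makes the bracket positive and gives $D\ge1/2-3\varepsilon$.

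Finally, take $\lambda=2/(1+\varepsilon)$. Then $\lambda/(\lambda-1)=2/(1-\varepsilon)$ and $1-\lambda\varepsilon\ge(1-\varepsilon)/2$. Since $\sigma^2\le D$, (13) yields

$$\frac{1-\varepsilon}2\le2D+\Big(\frac8{(1-\varepsilon)^2}-3\Big)D\le\frac{8D}{(1-\varepsilon)^2}.$$

This completes the proof of (5). □
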